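# Consistency of Moving Sum Data Segmentation Without Extreme Value Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main results of Kirch & Reckruehm (2022) on data segmentation based on estimating equations: consistency of the MOSUM-Wald and MOSUM-score procedures, and the localization rate $O_P(1)$ for the latter. The original proof rests on a Gumbel limit theorem for the maximum of the statistic. We do not control this maximum at all. A spurious change point requires simultaneous exceedances at two well separated time points, and a union bound excludes these. The localization rate then follows from the triangle inequality. The argument covers the original thresholds and works under weaker assumptions. In particular, the significance level may be fixed, and the covariance estimators need no rate of convergence.

## 1 Introduction

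The aim of data segmentation is to divide a time series into stationary stretches whose number and positions are unknown. Moving sum (MOSUM) procedures do this by comparing, at each time point, the $G$ observations to the left with the $G$ observations to the right. Eichinger & Kirch (2018) analyzed such a procedure for changes in the mean. It reports one change point for each interval of length at least $\varepsilon G$ on which the statistic exceeds a threshold. Kirch & Reckruehm (2022), cited below as [KR], extended it to general estimating functions. Their main results are consistency for a Wald and a score version (Theorems 3.2 and 3.5) and the optimal localization rate for the score version (Theorem 3.6).

The delicate step is to exclude spurious detections. In [KR] this is done by showing that the statistic stays below the threshold at every point away from the changes. The threshold is an asymptotic quantile of the maximal noise, at a level that may tend to zero arbitrarily slowly, so this route requires second-order information on the maximum. That information comes from an extreme value theorem for norms of stationary Gaussian processes (Steinebach & Eastwood, 1996). A union bound over all $n$ time points, in the manner of Niu & Zhang (2012), is too crude: it gives $\sqrt{2\log n}$ where $\sqrt{2\log(n/G)}$ is needed. Kirch & Klein (2023) and Barigozzi et al. (2024) prove consistency of related procedures for thresholds of strictly larger order than $\sqrt{\log(n/G)}$, which excludes those of [KR].

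In this paper we exploit the length requirement in the algorithm. An interval of length $\varepsilon G$ contains a point of a sparse grid together with a second point almost $\varepsilon G$ later. The smaller of the two noise values stays below $\sqrt{2\log(n/G)}$ by a constant factor, uniformly over the grid. Because of this margin, Markov's inequality replaces the extreme value theorem, and all approximation errors can be treated on the single scale $o_P(\sqrt{\log(n/G)})$. For the localization rate, we replace the usual expansion of a difference of quadratic forms by the triangle inequality.

Several ingredients are known. Adler et al. (2014, Proposition 5.3) showed that, under a condition on the covariance, the two end points of an interval determine the logarithmic probability that a Gaussian process is high on all of it. We use this idea, though not their result. Union bounds over sparse grids are common for scan statistics; see e.g. Davis & Walther (2026). The Gaussian approximation, the lower bounds on the signal and the splitting of MOSUM increments into three blocks follow Eichinger & Kirch (2018) and [KR]. No result from these papers is used in the proofs.

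Section 2 describes the procedures and states two lemmas, one deterministic and one probabilistic. Section 3 contains the theorems, and Section 4 checks that they include those of [KR]. Section 5 concludes. All proofs are given in the appendix.

## 2 Moving Sum Statistics and Data Segmentation

### 2.1 Wald and Score Statistics

We observe
$$\mathbb X_i=\mathbb X_i^{(j)}\quad\text{for }k_{j-1}<i\le k_j,\qquad 0=k_0<k_1<\dots<k_{q+1}=n.$$
The number $q\ge0$ is fixed, the change points $k_j=k_{j,n}$ are deterministic, and each sequence $\{\mathbb X_i^{(j)}:i\ge1\}$ is strictly stationary. For a bandwidth $G=G_n$ put
$$L=\log(n/G),\qquad I_j=[k_{j-1}+G,\;k_j-G].$$
Time points are integers, and $\|\cdot\|$ is the Euclidean or the spectral norm.

Let $H$ be an $\mathbb R^p$-valued estimating function. Let $\widehat\theta_{a,b}$ solve $\sum_{i=a}^bH(\mathbb X_i,\theta)=0$, let $\theta_j$ solve $EH(\mathbb X_1^{(j)},\theta)=0$, and put
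$$M_\theta(k)=\sum_{i=k+1}^{k+G}H(\mathbb X_i,\theta)-\sum_{i=k-G+1}^{k}H(\mathbb X_i,\theta).$$
The score procedure uses a possibly random inspection parameter $\widetilde\theta_n$, which approximates a fixed $\widetilde\theta$. Both statistics have the form
$$T_k=\|\widehat A_k\Delta_k\|,\qquad G\le k\le n-G,$$
with the following ingredients.

| | MOSUM-Wald | MOSUM-score |
|---|---|---|
| Contrast $\Delta_k$ | $\sqrt{G/2}\,(\widehat\theta_{k+1,k+G}-\widehat\theta_{k-G+1,k})$ | $M_{\widetilde\theta_n}(k)/\sqrt{2G}$ |
| Reference parameter $\vartheta_j$ | $\theta_j$ | $\widetilde\theta$ |
| True weight $A_j$ | $\big(V_j^{-1}\Sigma_j(V_j^{-1})^T\big)^{-1/2}$ | $\Sigma_j^{-1/2}$ |
| Detectable changes $K$ | $\{k_1,\dots,k_q\}$ | $\{k_j:1\le j\le q,\ \mu_j\ne\mu_{j+1}\}$ |

Here $\mu_j=EH(\mathbb X_1^{(j)},\vartheta_j)$, and $\Sigma_j$ and $V_j$ are specified below. On the $j$th segment, $\widehat A_k$ is either $A_j$ or an estimator of it. We write $\kappa_1<\dots<\kappa_r$ for the elements of $K$.

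**Assumption 2.1.** There is a $\nu>0$ such that for each $j=1,\dots,q+1$, on a suitable probability space,
$$\Big\|\sum_{i=1}^k\big(H(\mathbb X_i^{(j)},\vartheta_j)-\mu_j\big)-\Sigma_j^{1/2}W(k)\Big\|=O(k^{1/(2+\nu)})\quad\text{a.s.},$$
where $\Sigma_j$ is positive definite and $W$ is a standard Wiener process in $\mathbb R^p$.

**Assumption 2.2** (Wald only). For each $j=1,\dots,q+1$ there is an invertible matrix $V_j$ with
$$\max_{k_{j-1}\le k\le k_j-G}\Big\|GV_j(\theta_j-\widehat\theta_{k+1,k+G})-\sum_{i=k+1}^{k+G}H(\mathbb X_i,\theta_j)\Big\|=o_P(\sqrt{GL}).$$

**Assumption 2.3.** We have $n/G\to\infty$ and $n^{2/(2+\nu)}\log n=o(G)$. For large $n$, all segments are longer than $2G$.

In particular, $L\to\infty$ and $G/L\to\infty$.

**Assumption 2.4** (score only).
$$\max_{G\le k\le n-G}\|M_{\widetilde\theta_n}(k)-M_{\widetilde\theta}(k)\|=o_P(\sqrt{GL}).$$

### 2.2 Segmentation Algorithm

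Fix $0<\varepsilon<1/2$ and a threshold $D_n>0$. An *exceeding interval* is a maximal interval $[v,w]\subset[G,n-G]$ on which $T_k\ge D_n$, provided that $w-v\ge\varepsilon G$. Let $[v_m,w_m]$, $m=1,\dots,\widehat q$, be the exceeding intervals in increasing order. The estimator $\widehat k_m$ is any maximizer of $T_k$ on $[v_m,w_m]$.

For the analysis we introduce a mesh and a lag,
$$g=\lceil G/L\rceil,\qquad \ell=\lfloor\varepsilon G\rfloor-g,$$
so that $\ell/G\to\varepsilon$. From now on, $n$ is so large that $\ell\ge1$ and all segments are longer than $2G$. We call $(k,k+\ell)$ a *test pair* if $k$ is a multiple of $g$ and both points lie in $[G,n-G]$ at distance at least $G$ from every element of $K$.

The following deterministic lemma shows that, away from the changes, it is enough to look at test pairs.

**Lemma 2.1.** *Suppose that*

(i) *$T_k\ge D_n$ whenever $|k-\kappa|\le(1-\varepsilon)G$ for some $\kappa\in K$,*

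(ii) *$T_{\kappa-G}<D_n$ and $T_{\kappa+G}<D_n$ for all $\kappa\in K$,*

(iii) *$\min(T_k,T_{k+\ell})<D_n$ for every test pair.*

*Then*
$$\widehat q=r\qquad\text{and}\qquad\kappa_m-G<v_m\le\kappa_m\le w_m<\kappa_m+G,\quad m=1,\dots,r.\tag{1}$$

Under (1) no exceeding interval touches $G$ or $n-G$, so conventions at the boundary play no role.

### 2.3 Threshold Selection

Define the noise by $e_i=H(\mathbb X_i,\vartheta_j)-\mu_j$ for $k_{j-1}<i\le k_j$, and its standardized moving sum by
$$Z_k=\frac{\Sigma_j^{-1/2}}{\sqrt{2G}}\Big(\sum_{i=k+1}^{k+G}e_i-\sum_{i=k-G+1}^ke_i\Big),\qquad k\in I_j.$$
Part (b) of the next lemma takes the place of the Gumbel limit.

**Lemma 2.2.** *Let Assumptions 2.1 and 2.3 hold.*

(a) *For $j=1,\dots,q$,*
$$\max_{k_j-2G\le s\le t\le k_j+2G}\Big\|\sum_{i=s+1}^te_i\Big\|=O_P(\sqrt G).$$

(b) *Let $c>2-\frac32\varepsilon$ and $1\le j\le q+1$. With probability tending to one,*
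$$\min(\|Z_k\|,\|Z_{k+\ell}\|)\le\sqrt{cL}$$
*for all multiples $k$ of $g$ with $k,k+\ell\in I_j$.*

Accordingly, only the leading order of the threshold matters.

**Assumption 2.5.**
$$2-\tfrac32\varepsilon<\liminf_{n\to\infty}D_n^2/L\le\limsup_{n\to\infty}D_n^2/L<\infty.$$

The threshold of [KR] is
$$D_n=\frac{2L+\frac p2\log L-\log\big(\frac23\Gamma(\frac p2)\big)+c_{\alpha_n}}{\sqrt{2L}},\qquad c_\alpha=-\log\log\frac1{\sqrt{1-\alpha}},$$
with $\alpha_n\to0$ and $c_{\alpha_n}=O(L)$. Then $D_n^2/L$ is bounded and its lower limit is at least $2$, so Assumption 2.5 holds. It also holds for a fixed level $\alpha\in(0,1)$, in which case $D_n^2/L\to2$.

## 3 Consistency of the Segmentation Procedures

### 3.1 Number and Location of the Change Points

The Wald procedure needs the local estimators to react to observations from a neighboring segment.

**Assumption 3.1** (Wald only). For $j=1,\dots,q$, both
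$$\sqrt{G/L}\min_{0\le k_j-k\le(1-\varepsilon)G}\|\widehat\theta_{k+1,k+G}-\theta_j\|\quad\text{and}\quad\sqrt{G/L}\min_{0\le k-k_j\le(1-\varepsilon)G}\|\widehat\theta_{k-G+1,k}-\theta_{j+1}\|$$
tend to infinity in probability.

For both procedures, the weights must be consistent away from the changes and must not degenerate close to them. This is automatic if the true weights are used.

**Assumption 3.2.**

(a) $\max_{k\in I_j}\|\widehat A_k-A_j\|=o_P(1)$ for $j=1,\dots,q+1$.

(b) $\max_{|k-\kappa|\le(1-\varepsilon)G}\|\widehat A_k^{-1}\|=O_P(1)$ for every $\kappa\in K$.

(c) $\max_{|k-k_j|<G}\|\widehat A_k\|=O_P(1)$ for every change point $k_j\notin K$.

**Theorem 3.1.** *Consider either procedure, and let those of Assumptions 2.1–2.5, 3.1 and 3.2 hold that concern it. Then (1) holds with probability tending to one. In particular,*
$$P\Big(\widehat q=r,\ \max_{1\le m\le r}|\widehat k_m-\kappa_m|<G\Big)\to1.$$

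### 3.2 Localization Rates

As in [KR], the final score estimator uses a single, possibly random, symmetric positive definite matrix $\Psi_m$ on each exceeding interval:
$$\widehat k_m(\Psi_m)\in\operatorname*{arg\,max}_{v_m\le k\le w_m}\|\Psi_m^{-1/2}M_{\widetilde\theta_n}(k)\|.$$

**Assumption 3.3.**

(a) $\|\Psi_m^{1/2}\|=O_P(1)$ and $\|\Psi_m^{-1/2}\|=O_P(1)$ for $m=1,\dots,r$.

(b) Let $\kappa\in K$ and $s\in\{\kappa-G,\kappa,\kappa+G\}$. For both $B_h=(s,s+h]$ and $B_h=(s-h,s]$, and for every $\xi_n\to\infty$,
$$\max_{\xi_n\le h\le G}\frac1h\Big\|\sum_{i\in B_h}\big(H(\mathbb X_i,\widetilde\theta_n)-H(\mathbb X_i,\widetilde\theta)\big)\Big\|=o_P(1).$$

(c) For every $j$ and every $\xi_n\to\infty$,
$$\max_{\xi_n\le h\le G}\frac1h\Big\|\sum_{i=G-h+1}^G\big(H(\mathbb X_i^{(j)},\widetilde\theta)-\mu_j\big)\Big\|=o_P(1).$$

**Theorem 3.2.** *For the score procedure, under the assumptions of Theorem 3.1 and Assumption 3.3,*
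$$\max_{1\le m\le\min(r,\widehat q)}|\widehat k_m(\Psi_m)-\kappa_m|=O_P(1).$$

## 4 Comparison with the Original Assumptions

Theorem 3.1 contains Theorems 3.2 and 3.5 of [KR], with known or estimated covariances, and Theorem 3.2 contains their Theorem 3.6. The following table shows that each of our assumptions follows from theirs.

| Assumption here | Assumption in [KR] | Difference |
|---|---|---|
| 2.1, 2.3 | 2.1, 2.3 | none of substance |
| 2.2, 2.4 | 2.2, 2.4 | errors $o_P(\sqrt{GL})$ in place of $o_P(\sqrt{G/L})$ within segments |
| 2.5 | 2.5 | more thresholds are allowed (Section 2.3) |
| 3.1 | 3.1(b) | their part (a) is not needed |
| 3.2 | 3.2, 3.3 | error $o_P(1)$ in place of $o_P(1/L)$ |
| 3.3 | 3.4, 3.5 | none |

We read the assumptions of [KR] in the way their proofs use them:

- Their Assumptions 2.4(i) and 3.1 are printed for $j\le q$, but are also applied to the last segment.
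- The bounds "$<\infty$" in their Assumptions 3.2(b) and 3.3(b) are uniform in $n$. We only need $O_P(1)$.
- In their Assumption 3.5(a), the superscript refers to the segment that contains the block.

Our Assumption 2.2 also includes the window $k=k_{j-1}$. This adds nothing, because by stationarity its remainder has the same distribution as the one for $k=k_{j-1}+1$.

## 5 Conclusion

The minimal length $\varepsilon G$ was introduced to prevent repeated detections near a true change. We have shown that it also prevents false detections elsewhere, with enough room for an elementary proof. As a by-product, both procedures are consistent at a fixed significance level, such as the 5% level in the simulations of [KR].

We have not reproved the Gumbel limit of [KR, Theorem 2.1]. It remains the tool for calibrating a test based on $\max_kT_k$, but consistency and localization do not depend on it. Our argument relies on the length requirement, so it does not cover rules that accept every significant local maximum, such as the one in Kirch & Klein (2023).

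# Appendix

## A Proofs of Section 2

**Proof of Lemma 2.1.** For $\kappa\in K$ let $C_\kappa=\{k:|k-\kappa|\le(1-\varepsilon)G\}$. Its end points differ by at least $2\lfloor G/2\rfloor\ge\varepsilon G$. By (i), $C_\kappa$ is therefore contained in an exceeding interval, which by (ii) lies strictly between $\kappa-G$ and $\kappa+G$. This gives $r$ disjoint exceeding intervals as in (1).

To see that there are no others, let $[v,w]$ be any exceeding interval, and let $k$ be the smallest multiple of $g$ with $k\ge v$. Then $k+\ell<v+\varepsilon G\le w$, so by (iii) the pair $(k,k+\ell)$ is not a test pair. Hence $[v,w]$ meets $(\kappa-G,\kappa+G)$ for some $\kappa\in K$, and by (ii) it is contained in that interval. If it missed $C_\kappa$, it would lie on one side of $\kappa$, at distances strictly between $(1-\varepsilon)G$ and $G$. This would force $w-v<\varepsilon G$. So it meets $C_\kappa$, and by maximality it is one of the intervals already found. ∎

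**Proof of Lemma 2.2.** After splitting the sum in (a) at $k_j$, each assertion concerns the distribution of a single regime. By Assumptions 2.1 and 2.3, we may replace the centered partial sums of that regime by their Gaussian approximation. The error is $O_P(n^{1/(2+\nu)})=o_P(\sqrt G)$, uniformly up to time $n$.

Assertion (a) follows because, for every deterministic $s$,
$$\sup_{0\le t\le2G}\|W(s+t)-W(s)\|\overset{\mathcal D}=\sqrt G\sup_{0\le t\le2}\|W(t)\|.$$

In (b), the replacement changes the $Z_k$ by $o_P(1)$ uniformly. As $c>2-\frac32\varepsilon$ is arbitrary, we may assume that
$$Z_k=\frac{W(k+G)-2W(k)+W(k-G)}{\sqrt{2G}}.$$
Of the unit increments of $W$ shared by $Z_k$ and $Z_{k+\ell}$, exactly $2(G-\ell)$ enter with equal signs and $\ell$ with opposite signs. Hence $(Z_k,Z_{k+\ell})$ is centered Gaussian with covariance matrix
$$\begin{pmatrix}\mathrm{Id}&\rho\,\mathrm{Id}\\ \rho\,\mathrm{Id}&\mathrm{Id}\end{pmatrix},\qquad\rho=1-\frac{3\ell}{2G}>0.$$
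The largest eigenvalue is $1+\rho$, so $\|Z_k\|^2+\|Z_{k+\ell}\|^2$ is stochastically dominated by $(1+\rho)\chi^2_{2p}$. For $0<t<1$, Markov's inequality and $E\exp(t\chi^2_{2p}/2)=(1-t)^{-p}$ give
$$P\big(\min(\|Z_k\|,\|Z_{k+\ell}\|)>\sqrt{cL}\big)\le P\Big(\chi^2_{2p}>\frac{2cL}{1+\rho}\Big)\le(1-t)^{-p}\exp\Big(-\frac{tcL}{1+\rho}\Big).$$
Since $1+\rho\to2-\frac32\varepsilon<c$, we can fix $t$ such that this bound is $O(e^{-(1+\delta)L})$ for some $\delta>0$. There are at most $n/g\le Le^L$ values of $k$. The union bound is therefore $O(Le^{-\delta L})$, which tends to zero. ∎

## B Proofs of Section 3

**Proof of Theorem 3.1.** All $o_P$ and $O_P$ terms are uniform over the stated ranges of $k$.

*Away from the changes.* Let $k\in I_j$. In the score case, the means cancel in $M_{\widetilde\theta}(k)$, so Assumption 2.4 gives $A_j\Delta_k=Z_k+o_P(\sqrt L)$. In the Wald case, $\|A_jx\|=\|\Sigma_j^{-1/2}V_jx\|$ for all $x$, and Assumption 2.2 applied to both windows gives $\Sigma_j^{-1/2}V_j\Delta_k=-Z_k+o_P(\sqrt L)$. In either case, Assumption 3.2(a) yields
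$$T_k\le\|\widehat A_kA_j^{-1}\|\,\|A_j\Delta_k\|\le(1+o_P(1))\|Z_k\|+o_P(\sqrt L),\qquad k\in I_j.\tag{2}$$

*Close to the changes.* We claim that
$$L^{-1/2}\min_{|k-k_j|\le(1-\varepsilon)G}\|\Delta_k\|\overset P\longrightarrow\infty\qquad\text{if }k_j\in K,\tag{3}$$
$$\max_{|k-k_j|<G}\|\Delta_k\|=o_P(\sqrt L)\qquad\text{if }k_j\notin K.\tag{4}$$
In the score case, for $|k-k_j|<G$, Lemma 2.2(a) and Assumption 2.4 give
$$M_{\widetilde\theta_n}(k)=EM_{\widetilde\theta}(k)+o_P(\sqrt{GL})=(G-|k-k_j|)(\mu_{j+1}-\mu_j)+o_P(\sqrt{GL}).$$
Both claims follow, since $G/L\to\infty$.

In the Wald case only (3) arises. For $0\le k_j-k\le(1-\varepsilon)G$, the left window lies in $(k_j-2G,k_j]$. Assumption 2.2 and Lemma 2.2(a) then give $\sqrt G\,\|\widehat\theta_{k-G+1,k}-\theta_j\|=o_P(\sqrt L)$, so that
$$\|\Delta_k\|\ge\sqrt{G/2}\,\|\widehat\theta_{k+1,k+G}-\theta_j\|-o_P(\sqrt L).$$
For $0\le k-k_j\le(1-\varepsilon)G$, the same holds with the two windows exchanged and $\theta_{j+1}$ in place of $\theta_j$. Assumption 3.1 now gives (3).

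*Conditions of Lemma 2.1.* By Assumption 2.5, $D_n$ has exact order $\sqrt L$, and we can fix $c$ with $2-\frac32\varepsilon<c<\liminf D_n^2/L$. We check that each condition holds with probability tending to one.

Condition (i) follows from $T_k\ge\|\Delta_k\|/\|\widehat A_k^{-1}\|$, together with (3) and Assumption 3.2(b).

Condition (ii) follows from (2), because $\|Z_{\kappa\pm G}\|=O_P(1)$ by Lemma 2.2(a).

For (iii), suppose first that one point of the test pair is at distance less than $G$ from a change point, necessarily one outside $K$. At that point the statistic is $o_P(\sqrt L)$, by (4) and Assumption 3.2(c). Otherwise both points lie in the same $I_j$, since $\ell<2G$. Then (2) and Lemma 2.2(b) give
$$\min(T_k,T_{k+\ell})\le(\sqrt c+o_P(1))\sqrt L,$$
uniformly over such pairs. By the choice of $c$, this is below $D_n$ with probability tending to one. ∎

**Proof of Theorem 3.2.** Fix $\kappa=\kappa_m=k_j$, and write $d=\mu_{j+1}-\mu_j\ne0$, $M=M_{\widetilde\theta_n}$ and $\Psi=\Psi_m$. Let $\xi_n\to\infty$, where we may assume $1\le\xi_n\le G$. All $o_P$ terms are uniform in $\xi_n\le h\le G$.

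Write $S(a,b]=\sum_{a<i\le b}H(\mathbb X_i,\widetilde\theta_n)$. Then
$$\begin{aligned}
M(\kappa+h)-M(\kappa)&=S(\kappa+G,\kappa+G+h]-2S(\kappa,\kappa+h]+S(\kappa-G,\kappa-G+h],\\
M(\kappa-h)-M(\kappa)&=-S(\kappa+G-h,\kappa+G]+2S(\kappa-h,\kappa]-S(\kappa-G-h,\kappa-G].
\end{aligned}$$
Each of the six blocks lies in a single segment. Its sum is $h(\mu_j+o_P(1))$ if it is to the left of $\kappa$, and $h(\mu_{j+1}+o_P(1))$ if it is to the right. Indeed, Assumption 3.3(b) allows us to replace $\widetilde\theta_n$ by $\widetilde\theta$. By stationarity, the claim for the blocks in the second line is then Assumption 3.3(c). For those in the first line it is the strong law of large numbers, which follows from Assumption 2.1 and $W(h)/h\to0$ a.s.

Consequently $M(\kappa\pm h)-M(\kappa)=-h(d+o_P(1))$. Taking $h=G$ in the two middle blocks gives $M(\kappa)=G(d+o_P(1))$. Thus, up to a small remainder, moving away from $\kappa$ merely shrinks the vector $M(\kappa)$:
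$$M(\kappa\pm h)=\Big(1-\frac hG\Big)M(\kappa)+hR_{\pm h},\qquad R:=\max_{\xi_n\le h\le G}\|R_{\pm h}\|=o_P(1).$$
The triangle inequality for the norm $\|x\|_*=\|\Psi^{-1/2}x\|$ gives
$$\|M(\kappa\pm h)\|_*\le\|M(\kappa)\|_*-h\big(\|M(\kappa)/G\|_*-\|R_{\pm h}\|_*\big).$$
The term in parentheses is positive for all $\xi_n\le h\le G$ as soon as
$$\|\Psi^{1/2}\|\,\|\Psi^{-1/2}\|\,R<\|M(\kappa)/G\|.$$
This event has probability tending to one, since the left side is $o_P(1)$ by Assumption 3.3(a) and the right side tends to $\|d\|>0$ in probability. Under (1), the interval $[v_m,w_m]$ contains $\kappa$ and lies within distance $G$ of it. On both events together, every maximizer therefore satisfies $|\widehat k_m(\Psi_m)-\kappa|<\xi_n$.

By Theorem 3.1 and the finiteness of $r$, the maximum $Y_n$ in the assertion satisfies $P(Y_n\ge\xi_n)\to0$ for every $\xi_n\to\infty$. This means that $Y_n=O_P(1)$. Otherwise there would be $\eta>0$ and $n_1<n_2<\dots$ with $P(Y_{n_u}\ge u)>\eta$ for all $u$, and the choice $\xi_n=u$ for $n_u\le n<n_{u+1}$ would give a contradiction. ∎
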